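# Error Certification in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when an offline reinforcement learning procedure can return, along with an action-value function, a data-based upper bound on its Bellman error that tends to zero and is correct for large samples. Farahmand and Szepesvári (2011) built eventually correct bounds for regression, assuming that the target lies in a countable union of small function spaces. We ask whether such an assumption is needed. Call a class *small* if every sequence in it has a pointwise convergent subsequence. For every discount factor $\gamma>0$ and every bounded Borel class of continuous functions known to contain the optimal action-values, we prove that a bound exists if and only if the class is a countable union of small classes. The construction needs neither Bellman completeness nor a finite concentrability coefficient. The converse holds even when the concentrability coefficient is known to be at most $C$, for any $C>1/\gamma$. This threshold is sharp: when $\gamma C<1$, and in particular in regression, some classes admit a bound but no such decomposition. For regression with a known design we also find the exact criterion.

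**Key words** Reinforcement learning, model selection, Bellman error, excess-risk estimation, off-policy learning, Glivenko–Cantelli classes

## 1 Introduction

A user who has fitted a value function to a batch of transitions would like to know how good it is. Held-out data do not give the answer directly, because the squared temporal-difference error mixes the Bellman error with noise of unknown size. Fine structure that the learner has not yet discovered looks just like this noise (cf. Sutton and Barto 2018, Section 11.6).

The model selection algorithm BErMin of Farahmand and Szepesvári (2011) faces this difficulty: it calls a regression routine that must return an upper bound on its own excess risk. Their Appendix D supplies such a routine when the regression function belongs to a known class that splits into countably many "small" spaces. The routine selects a space and reports its estimation error bound. By their Theorem 5(B), the report is correct once the sample size exceeds a threshold that depends on the unknown target. Their concluding section asks whether this bound can be improved.

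We ask about its hypothesis. *For which function classes does an eventually correct, vanishing error bound exist? Must the class split into countably many small ones?* We call such a bound a certificate. Since the threshold may depend on the problem and the bound may vanish at any speed, one might expect certificates to exist whenever consistent learning is possible.

Existing lower bounds do not settle the question. Those of Donoho (1988) and Barber (2020), and of Foster et al. (2022) in reinforcement learning, concern guarantees that are uniform over problems. Slow-rate theorems (Antos et al. 1999) exclude deterministic bounds, but not data-dependent ones. Bull and Nickl (2013) limit the size of pointwise valid confidence sets in Sobolev classes, where vanishing bounds do exist. On the positive side, the selection methods of Xie and Jiang (2021), Liu et al. (2025) and van der Laan et al. (2026) give rates for finite classes under quantitative coverage or conditioning assumptions. Countable decompositions characterize some other nonuniform tasks (Benedek and Itai 1994; Dembo and Peres 1994; Wu and Santhanam 2021), but we know of no characterization of the value-function classes that admit a certificate.

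Our main result (Corollary 1) gives one. For any positive discount factor, a class admits a certificate for the Bellman error exactly when it is a countable union of small classes, in the sense of the abstract. The class need not be linear, convex or closed. The harder direction is the converse (Theorem 2), which holds as soon as the concentrability coefficient may exceed $1/\gamma$. Below this value the converse fails (Theorem 3). Thus the decomposition is unnecessary in regression, where it was introduced, and necessary in off-policy reinforcement learning. Theorem 4 gives the criterion for regression with a known design.

Sections 2 and 3 fix the notation and the problem. Section 4 presents the algorithm, and Section 5 proves the results.

## 2 Background

### 2.1 Markov Decision Processes and Offline Data

The state space $\mathcal X$ is a compact metric space, the action set $\mathcal A$ is finite, rewards are bounded, and $0\le\gamma<1$. The reward and transition kernels need only be measurable. We write $T^*$ for the Bellman optimality operator and $Q^*$ for its fixed point.

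A transition $(X,A,R,X')$ has $X\sim\nu_{\mathcal X}$ and $A\sim\pi_b(\cdot|X)$, with $(R,X')$ drawn from the Markov decision process (MDP). The laws of $(X,A)$ and $X'$ are denoted by $\nu$ and $\nu'$. The Bellman error and the temporal-difference error of a bounded function $Q$ are
$$\mathcal E(Q)=\|Q-T^*Q\|_\nu^2,\qquad \Delta_Q=Q(X,A)-R-\gamma\max_aQ(X',a),$$
where $\|\cdot\|_\nu$ is the $L^2(\nu)$-norm. Since $\mathbb E[\Delta_Q|X,A]=(Q-T^*Q)(X,A)$, Jensen's inequality gives
$$\mathcal E(Q)\le\mathbb E(\Delta_Q-\Delta_{Q^*})^2.\tag{1}$$

As in Farahmand and Szepesvári (2011), the dataset $\mathcal D_n$ consists of $n$ transitions that are either independent or form a stationary trajectory with finite forgetting time. The latter means $\sum_t\sqrt{\beta(t)}<\infty$, where $\beta(t)$ is the supremum of the total variation distances between the $t$-step distributions started from two states. As $\beta$ is nonincreasing, it follows that $t\beta(t)\to0$.

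### 2.2 Small Classes

**Definition 1** A uniformly bounded class of functions is *small* if every sequence in it has a pointwise convergent subsequence. The limit need not belong to the class.

Bounded equicontinuous classes are small by the Arzelà–Ascoli theorem. Balls of functions of bounded variation on an interval are small by Helly's theorem. Finite unions and uniform closures of small classes are small. We use two published results.

**Proposition 1 (van Handel 2013, Theorem 1.3)** *Let $\mathcal G$ be a countable, uniformly bounded class of measurable functions on a standard Borel space. If $\mathcal G$ is totally bounded in $L^1(\mu)$ for every probability measure $\mu$, then it obeys the uniform law of large numbers for i.i.d. samples from every distribution.*

By dominated convergence, countable small classes satisfy this hypothesis.

**Proposition 2 (Rosenthal 1974)** *Every sequence of pairs of disjoint sets $(A_i,B_i)$ has a subsequence with one of the following properties:*

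1. *No point lies in infinitely many $A_i$ and in infinitely many $B_i$.*
2. *For all disjoint finite index sets $I,J$, the set $\bigcap_{i\in I}A_i\cap\bigcap_{i\in J}B_i$ is nonempty.*

## 3 Problem Definition

The learner knows $\gamma$ and a class $\mathcal F$ of continuous functions $\mathcal X\to[-1,1]$. We assume that $\mathcal F$ is *analytic* in the supremum norm, that is, a continuous image of a complete separable metric space. Every Borel class is analytic.

A *problem* is an MDP together with a sampling scheme. Let $\mathcal M(\mathcal F)$ be the family of problems in which

1. $Q^*(\cdot,a)\in\mathcal F$ for every action $a$;
2. $\pi_b(a|x)>0$ for all $x$ and $a$, and $\nu'$ is absolutely continuous with respect to $\nu_{\mathcal X}$.

Let $\mathcal M_C(\mathcal F)$ be the subfamily with independent transitions, a uniform behavior policy, rewards in $[-2,2]$, and the concentrability bound $\nu'\le C\nu_{\mathcal X}$.

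A *procedure* maps $\mathcal D_n$, and possibly a random seed, to a bounded function $\hat Q_n$ and a number $\hat b_n\in[0,\infty]$. The outputs are jointly measurable in all their arguments.

**Definition 2** A procedure *certifies* a family of problems if, in each problem of the family,

- **(C1)** $\hat b_n\to0$ in probability, and
- **(C2)** $\mathbb P\big(\mathcal E(\hat Q_n)\le\hat b_n\big)\to1$.

The family is *certifiable* if such a procedure exists.

*Remark 1* With $\gamma=0$ and one action, $\mathcal E$ is the excess risk of least-squares regression. Our negative results produce problems in which the probability in (C2) has limit inferior zero. They therefore also exclude any fixed confidence level $1-\delta$.

## 4 Certification Algorithm for the Bellman Error (BErCert)

### 4.1 The Idea Behind the Algorithm

Suppose that $\mathcal F=\bigcup_k\mathcal F_k$, where the $\mathcal F_k$ are small and, without loss of generality, increasing. We cannot follow BErMin and certify a regression estimate of $T^*Q$, since nothing is assumed about this function. Instead, we keep all candidates whose temporal-difference errors look uncorrelated with a fixed sequence of test functions, as in Zanette and Wainwright (2022). By (1), the diameter of the surviving set bounds the Bellman error of its members whenever $Q^*$ is a limit of survivors. Smallness makes this diameter vanish.

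### 4.2 The BErCert Algorithm

Fix a sequence $(e_l)$ that is dense in the unit ball of the continuous functions on $\mathcal X\times\mathcal A$. For each $k$, fix a countable uniformly dense subset of $\mathcal F_k$. Let $\mathcal Q_k$ be the countable set of action-value functions whose sections all lie in that subset.

**Algorithm 1** BErCert$(\mathcal D_n,(\mathcal Q_k))$

1. Put $\ell=\lfloor\sqrt n\rfloor$ and $m=\lfloor\ell/2\rfloor$. Keep every $\ell$th transition and form two disjoint samples of size $m$, with empirical means $\mathbb E'$ and $\mathbb E''$.
2. Put $\hat\rho(Q)=\sum_{l\ge1}2^{-l}|\mathbb E'[e_l(X,A)\Delta_Q]|$ and $\mathcal V_k=\{Q\in\mathcal Q_k:\hat\rho(Q)<m^{-1/4}\}$.
3. Let $\hat k$ be the first index with $\mathcal V_{\hat k}\ne\emptyset$, and let $\hat Q_n$ be the first member of $\mathcal V_{\hat k}$. If there is no such index, or if $m=0$, return $(0,\infty)$.
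4. Return $\hat Q_n$ and $\hat b_n=\sup_{Q\in\mathcal V_{\hat k}}\mathbb E''(\Delta_{\hat Q_n}-\Delta_Q)^2+m^{-1/4}$.

*Remark 2* The algorithm uses no estimation error bounds, forgetting time or concentrability coefficient. It searches over infinite sets, and we make no claim about its computational cost.

## 5 Theoretical Analysis

### 5.1 Sufficiency of the Decomposition

**Theorem 1** *Let $0\le\gamma<1$. If $\mathcal F$ is a countable union of small classes, then BErCert certifies $\mathcal M(\mathcal F)$.*

*Proof* For trajectory data, the $2m$ retained transitions are within total variation distance $2m\beta(\ell-1)\to0$ of an independent sample. We may therefore assume independence.

Let $\rho(Q)=\sum_l2^{-l}|\mathbb E[e_l\Delta_Q]|$. For fixed $k$ and $l$, the classes $\{e_l\Delta_Q\}$ and $\{(\Delta_Q-\Delta_{Q'})^2\}$, with $Q,Q'\in\mathcal Q_k$, are countable and small. Proposition 1 applies to both. In particular,
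$$\sup_{Q\in\mathcal Q_k}|\hat\rho(Q)-\rho(Q)|\to0\quad\text{in probability}.\tag{2}$$

We first show the following claim.

> If $Q_i\in\mathcal Q_k$ and $\rho(Q_i)\to0$, then $\Delta_{Q_i}\to\Delta_{Q^*}$ almost surely along a subsequence.

By smallness, a subsequence converges pointwise to some $\bar Q$, and $\rho(\bar Q)=0$. The residual $\bar Q-T^*\bar Q$ is orthogonal to all continuous functions, so it vanishes $\nu$-almost everywhere. Put $s=\|\bar Q-Q^*\|_{L^\infty(\nu)}$. The second condition defining $\mathcal M(\mathcal F)$ gives $\max_a|\bar Q-Q^*|(X',a)\le s$ almost surely. Hence $s\le\gamma s$, so $s=0$ and $\Delta_{\bar Q}=\Delta_{Q^*}$ almost surely. This proves the claim.

Let $k^*$ be the first index with $\inf_{\mathcal Q_{k^*}}\rho=0$. It exists because $Q^*$ is a uniform limit of members of some $\mathcal Q_k$. By (2), all $\mathcal V_k$ with $k<k^*$ are empty with probability tending to one. Also $\mathbb E\hat\rho(Q^*)=O(m^{-1/2})$, so $\hat\rho(Q^*)<m^{-1/4}$ with probability tending to one.

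Use the claim to fix a deterministic sequence $Q_i\in\mathcal Q_{k^*}$ with $\Delta_{Q_i}\to\Delta_{Q^*}$ almost surely. The convergence then holds almost surely at all sampled transitions. On the two events above, $Q_i\in\mathcal V_{k^*}$ for all large $i$. Therefore $\hat k=k^*$ and
$$\hat b_n\ge\mathbb E''(\Delta_{\hat Q_n}-\Delta_{Q^*})^2+m^{-1/4}.$$
The second sample is independent of $\hat Q_n$, so Chebyshev's inequality and (1) give (C2).

By (2), $\sup_{\mathcal V_{k^*}}\rho\to0$ in probability. The claim and dominated convergence then imply
$$\sup_{Q\in\mathcal V_{k^*}}\mathbb E(\Delta_Q-\Delta_{Q^*})^2\to0\quad\text{in probability}.$$
The triangle inequality and the uniform law of large numbers for the squared differences give (C1). ∎

### 5.2 Necessity of the Decomposition

**Theorem 2** *Let $0<\gamma<1$ and $C>1/\gamma$. Suppose that $\mathcal F$ is not a countable union of small classes. For every procedure that satisfies (C1) throughout $\mathcal M_C(\mathcal F)$, there is a problem in $\mathcal M_C(\mathcal F)$ with*
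$$\liminf_{n\to\infty}\mathbb P\big(\mathcal E(\hat Q_n)\le\hat b_n\big)=0.$$
*In this problem, the state distribution reached from $\nu_{\mathcal X}$ by any policy after any number of steps is at most $C\nu_{\mathcal X}$.*

Together with Theorem 1, this gives our main result.

**Corollary 1** *For $0<\gamma<1$ and $C>1/\gamma$, the following are equivalent:*

1. *$\mathcal F$ is a countable union of small classes.*
2. *$\mathcal M(\mathcal F)$ is certifiable.*
3. *$\mathcal M_C(\mathcal F)$ is certifiable.*

We describe the idea before giving the proof. A class that is not small contains functions that, after shifting and scaling, are close to independent random signs $s_0,s_1,\dots$. Let the transitions preserve $s_0$ and redraw the other signs. Suppose that the true value function is $s_i$, and that the sampling distribution gives $s_i$ conditional mean $(1-\gamma)s_0$. A learner who has not discovered $s_i$ sees the error $s_i-s_0$ only through its averages. These are $-\gamma s_0$ at the current state and $-s_0$ at the next state, and they cancel in the temporal difference. The wrong function $s_0$ thus looks correct, at the price of a density ratio of $1/\gamma$.

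Such cancellations are familiar from off-policy temporal-difference learning (Kolter 2011; Amortila et al. 2023). We have to make them exact inside an arbitrary class and repeat them infinitely often in one MDP. The repetition follows the classical method of successive perturbations, used for confidence sets by Bull and Nickl (2013).

#### 5.2.1 Layered problems

Choose $0<\varepsilon<1/2$ with $\frac{1+\varepsilon}{\gamma(1-\varepsilon)}\le C$, and put
$$\theta=1-\gamma(1-\varepsilon).\tag{3}$$
Fix a state $x_0$ and an action $a_0$, and let $S_0=\{x_0\}$.

A *layered problem* is given by a function $f\in\mathcal F$ and a finite or infinite list of layers. Layer $l\ge1$ consists of

- a Borel set $S_l$, disjoint from the earlier ones, and a probability measure $\lambda_l$ on it;
- functions $\chi_l,\psi_l:S_l\to\{\pm1\}$ that are independent fair signs under $\lambda_l$;
- a weight $w_l>0$, a number $\theta_l\in\{0,\theta\}$, and a Borel function $\xi_l:\mathcal X\to[-\varepsilon,\varepsilon]$.

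We require $\sum_lw_l\le\varepsilon$. A layer is *finite* if $S_l$ is finite and $\lambda_l$ is uniform.

The sampling distribution is
$$\nu_{\mathcal X}=\Big(1-\sum_lw_l\Big)\delta_{x_0}+\sum_lw_l\nu_l,\qquad\nu_l=(1+\theta_l\chi_l\psi_l)\lambda_l.$$
Actions are uniform and have no effect. From $x\in S_j$, the transition kernel on $S_l$, for $l\ge\max(j,1)$, is
$$P(dy|x)=\big(1+\xi_l(x)\psi_l(y)\big)\lambda_l(dy)\times\begin{cases}\varepsilon w_l,&l>j,\\(1-\varepsilon)\big(1+\chi_l(x)\chi_l(y)\big),&l=j.\end{cases}$$
The remaining probability goes to $x_0$. States outside the layers also move to $x_0$. The reward takes the values $\pm2$, is conditionally independent of the next state, and has mean $r=f-\gamma Pf$. Hence $Q^*(\cdot,a)=f$ for every $a$. Transitions are sampled independently.

**Lemma 1** *Every layered problem satisfies $\nu_{\mathcal X}P^t\le C\nu_{\mathcal X}$ for all $t\ge0$, and so belongs to $\mathcal M_C(\mathcal F)$. With $c_0=(1-\gamma)^2/(C|\mathcal A|)$, every bounded $Q$ and every layer $j$ satisfy*
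$$\mathcal E(Q)\ge c_0w_j\|Q(\cdot,a_0)-f\|_{\nu_j}^2.\tag{4}$$

*Proof* The function $\psi_l$ integrates to zero on each half $\{\chi_l=\pm1\}$ of $S_l$. Each half therefore starts with mass $w_l/2$. At each step it keeps a fraction $1-\varepsilon$ of its mass and receives at most $\varepsilon w_l/2$ from elsewhere, so its mass never exceeds $w_l/2$.

For $t\ge1$, the $\lambda_l$-density of $\nu_{\mathcal X}P^t$ on $S_l$ is consequently at most
$$(1+\varepsilon)\big(\varepsilon w_l+(1-\varepsilon)w_l\big)=(1+\varepsilon)w_l.$$
The density of $\nu_{\mathcal X}$ is at least $(1-\theta)w_l=\gamma(1-\varepsilon)w_l$. Moreover, $\nu_{\mathcal X}(\{x_0\})\ge1-\varepsilon\ge1/C$. This proves the first statement.

Put $v=\max_a|Q(\cdot,a)-f|$ and $b=\max_a|Q-T^*Q|(\cdot,a)$. Then $v\le b+\gamma Pv$, so $v\le\sum_t\gamma^tP^tb$. Jensen's inequality gives
$$\|P^tb\|^2_{\nu_{\mathcal X}}\le C\|b\|^2_{\nu_{\mathcal X}}\le C|\mathcal A|\,\mathcal E(Q).$$
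Thus $c_0\|v\|^2_{\nu_{\mathcal X}}\le\mathcal E(Q)$, which implies (4). ∎

Fix a procedure that satisfies (C1) on $\mathcal M_C(\mathcal F)$. For a layered problem $M$, define
$$p_{j,n}(M)=\mathbb P_M\Big(\hat b_n<c_0w_j\|\hat Q_n(\cdot,a_0)-f\|^2_{\nu_j}\Big).$$
By (4), the reported bound is wrong with at least this probability.

#### 5.2.2 Adding one layer

**Lemma 2** *Let $j-1\ge0$ finite layers be given, together with a number $w>0$ that keeps the total weight at most $\varepsilon$. Let $\mathcal G\subset\mathcal F$ not be small, and let $\delta>0$. There are $n\ge j$, $f\in\mathcal G$ and a finite $j$th layer of weight $w$ such that the resulting problem has $p_{j,n}>1-\delta$.*

*Proof* Put $S=S_0\cup\dots\cup S_{j-1}$ and $\kappa=\gamma\varepsilon^2w/10$. Lemma 3 in Appendix A provides

- functions $g_0,g_1,\ldots\in\mathcal G$ and numbers $u\in\mathbb R$, $d>0$;
- a nonatomic probability measure $\lambda$ on a Borel set $H$ disjoint from $S$;
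- independent fair signs $s_0,s_1,\dots$ on $(H,\lambda)$,

such that for all $i$,
$$|g_i-u-ds_i|\le\kappa d\ \text{ on }H,\qquad|g_i-g_0|\le\kappa d\ \text{ on }S.\tag{5}$$
Set $s_i=0$ outside $H$.

*Step 1: A decoy and its alternatives.* Let $M_0$ have $f=g_0$ and the $j$th layer
$$S_j=H,\quad\lambda_j=\lambda,\quad w_j=w,\quad\chi_j=s_0,\quad\psi_j=s_1,\quad\theta_j=0,\quad\xi_j=0.$$
Denote its state distribution, kernel and mean reward by $\mu$, $P_0$ and $r_0$. On $S\cup H$, each $P_0(\cdot|x)$ has a bounded $\mu$-density, and
$$P_0s_0=(1-\varepsilon)s_0,\qquad P_0(H|x)\ge\varepsilon w.\tag{6}$$

For $i\ge1$, obtain $M_i$ from $M_0$ by setting $f=g_i$, $\psi_j=s_i$, $\theta_j=\theta$ and $\xi_j=\xi$, with $\xi$ chosen below. Its state distribution is $\alpha_i\mu$, where $\alpha_i=1+\theta s_0s_i$. Its kernel and mean reward are
$$P_i(dy|x)=(1+\xi(x)s_i(y))P_0(dy|x),\qquad r_i=g_i-\gamma P_ig_i.$$

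*Step 2: Exact cancellation.* Pass to a subsequence of the indices $i\ge1$ along which $g_i\to\bar g$ and $s_ig_i\to\bar d$ weakly in $L^2(\mu)$. By Bessel's inequality, $s_i\to0$ weakly. By (5), we can choose Borel versions with $\bar d=0$ on $S$ and
$$|\bar d-d|\le\kappa d\ \text{ on }H,\qquad|\bar g-g_0+ds_0|\le2\kappa d\ \text{ on }S\cup H.$$
Set $\xi=0$ outside $S\cup H$, and on $S\cup H$ define
$$\xi=\frac{\bar g-g_0+\theta s_0\bar d-\gamma P_0(\bar g-g_0)}{\gamma P_0\bar d}.\tag{7}$$

Replacing $\bar g-g_0$ by $-ds_0$ and $s_0\bar d$ by $ds_0$ changes the numerator by at most $5\kappa d$. After this replacement it equals
$$\big(-1+\theta+\gamma(1-\varepsilon)\big)ds_0=0,$$
by (6) and (3). The denominator is at least $\gamma\varepsilon wd/2$. Hence $|\xi|\le\varepsilon$, and every $M_i$ is a layered problem.

The functions $P_ig_i$ converge boundedly and pointwise on $S\cup H$ to $P_0\bar g+\xi P_0\bar d$. Also, $\alpha_i\to1$ and $\alpha_ig_i\to\bar g+\theta s_0\bar d$ weakly. Equation (7) therefore gives
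$$\alpha_ir_i\to g_0-\gamma P_0g_0=r_0\quad\text{weakly in }L^2(\mu).\tag{8}$$

*Step 3: The bound is wrong in some $M_i$.* Take $\mu(dx)P_0(dy|x)$, with a uniform action and a uniform reward $R\in\{\pm2\}$, as the reference law of a transition. The density under $M_i$ is
$$L_i=\alpha_i(x)\big(1+\xi(x)s_i(y)\big)\big(1+Rr_i(x)/4\big)\le8.$$
The terms containing $s_i(y)$ tend weakly to zero. Indeed, against a bounded test function, their integral over $y$ tends to zero by Bessel's inequality, and dominated convergence handles the other variables. By (8), $L_i$ converges weakly to $1+Rr_0(x)/4$, which is the density under $M_0$.

Put $b_0=c_0w(1-\theta)d^2/2$. By (C1), there is $n\ge j$ with $\mathbb P_{M_0}(\hat b_n<b_0)>1-\delta$. For every bounded measurable $h$,
$$\liminf_i\|h-g_i\|^2_{\alpha_i\lambda}\ge(1-\theta)\liminf_i\Big(\int(g_i-h)s_i\,d\lambda\Big)^2\ge(1-\theta)(1-\kappa)^2d^2>\frac{b_0}{c_0w}.$$
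Apply this with $h=\hat Q_n(\cdot,a_0)$ for each fixed dataset. Lemma 5 in Appendix C then gives an index $i$ with $p_{j,n}(M_i)>1-\delta$. Fix this index.

*Step 4: Making the layer finite.* We use a resampling argument of the kind found in Barber (2020). The four values of $(s_0,s_i)$ divide $H$ into four cells. Draw $N$ independent points from $\lambda$ conditioned on each cell. The $4N$ points are almost surely distinct. In $M_i$, replace $H$ by these points and $\lambda$ by their uniform distribution. The signs $s_0,s_i$ remain independent and fair, so this defines a random layered problem $M^N$ with $f=g_i$.

Sampling and transition probabilities of the cells are the same in $M^N$ as in $M_i$. On the states of $M^N$, the mean rewards thus differ by at most the largest error among the four empirical cell means of $g_i$. This error tends to zero in probability.

Generate data from $M^N$ by revealing its points only when they are needed. Each of the at most $2n$ draws from the new layer chooses a cell and then a uniform index in $\{1,\dots,N\}$. With probability at least $1-2n^2/N$, no point is chosen twice. Until a repetition occurs, each point is a fresh draw from its cell, just as in $M_i$. We can therefore couple the two datasets so that they agree with probability tending to one, while the unrevealed points are independent of the dataset from $M_i$.

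Conditionally on that dataset, the law of large numbers shows that $\|\hat Q_n(\cdot,a_0)-g_i\|^2_{\nu_j}$, computed with the measure $\nu_j$ of $M^N$, converges in probability to its value in $M_i$. The inequality defining $p_{j,n}$ is strict, so
$$\liminf_N\mathbb E\,p_{j,n}(M^N)\ge p_{j,n}(M_i)>1-\delta.$$
Some realization of some $M^N$ has the required property. ∎

#### 5.2.3 Proof of Theorem 2

First, the conclusion of Lemma 2 survives small changes. Let $M'$ be the problem it provides, with function $f'$. Let $M$ have the same first $j$ layers, further layers of total weight at most $\eta$, and a function $f$ with $\|f-f'\|_\infty\le\eta$.

The sampling distributions are within total variation distance $\eta$, as are the kernels at states of $S_0\cup\dots\cup S_j$. The mean rewards at these states differ by at most $4\eta$, so the reward laws are within distance $\eta$. The laws of $\mathcal D_n$ are thus within distance $3n\eta$. The norm in the definition of $p_{j,n}$ changes by at most $\eta$. Hence, for sufficiently small $\eta$, every such $M$ has $p_{j,n}(M)>1-\delta$.

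By Lemma 4 in Appendix B, there are a nonempty complete metric space $Z$ and a continuous map $\phi:Z\to\mathcal F$ such that no nonempty open subset of $Z$ has a small image. Start with $U_0=Z$, $\eta_0=\varepsilon$ and no layers. At stage $j\ge1$, proceed as follows.

1. Apply Lemma 2 with $\mathcal G=\phi(U_{j-1})$, $w_j=\eta_{j-1}/2$ and $\delta=2^{-j}$. This gives a finite layer, a sample size $n_j\ge j$, and a function $f_j=\phi(z_j)$ with $z_j\in U_{j-1}$.
2. Choose $0<\eta_j\le\eta_{j-1}/2$ small enough for the preceding perturbation argument.
3. Choose an open neighborhood $U_j$ of $z_j$, of diameter at most $1/j$ and with closure inside $U_{j-1}$, on which $\|\phi(z)-f_j\|_\infty\le\eta_j$.

By completeness, the sets $U_j$ have a common point $z$. Let $M$ have all the constructed layers and the function $f=\phi(z)\in\mathcal F$. For every $j$, we have $\sum_{l>j}w_l\le\eta_j$ and $\|f-f_j\|_\infty\le\eta_j$. Therefore $p_{j,n_j}(M)>1-2^{-j}$, and Lemma 1 completes the proof. ∎

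### 5.3 Sharpness of the Threshold

Let $\mathcal X\subset[0,1]$ be the middle-thirds Cantor set, and let
$$\mathcal F_\pm=\{f\text{ continuous on }\mathcal X:\ |f(x)|=x\text{ for all }x\}.$$
The learner knows the magnitude of the value function but not its sign.

**Theorem 3** *The class $\mathcal F_\pm$ is closed and is not a countable union of small classes. With one action, $\mathcal M_C(\mathcal F_\pm)$ is certifiable if $\gamma C<1$ and is not certifiable if $\gamma C>1$.*

*Proof* Closedness is immediate. If countably many small classes covered $\mathcal F_\pm$, Baire's theorem would make one of their closures contain a relative ball around some $f$. Choose a ternary cylinder that excludes zero but lies close to it. On this cylinder, replace $f(x)$ by $x$ or $-x$ according to the $i$th ternary digit of $x$. The resulting functions lie in the ball and have no pointwise convergent subsequence, a contradiction. The case $\gamma C>1$ now follows from Theorem 2.

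Suppose that $\gamma C<1$. For $Q\in\mathcal F_\pm$, put $v=Q-Q^*$ and $J(Q)=\mathbb E[\operatorname{sgn}(Q(X))\Delta_Q]$. Since $|Q|=|Q^*|$, we have $\operatorname{sgn}(Q)v=|v|$. Hence
$$\big|J(Q)-\mathbb E|v(X)|\big|\le\gamma\,\mathbb E|v(X')|\le\gamma C\,\mathbb E|v(X)|.$$
As $|v-\gamma Pv|\le4$, it follows that
$$\mathcal E(Q)\le8\,\mathbb E|v(X)|\le\frac{8J(Q)}{1-\gamma C},\qquad J(Q)\le2\|Q-Q^*\|_\infty.\tag{9}$$

Let $(Q_k)$ be dense in $\mathcal F_\pm$, and let $\hat J$ be the empirical version of $J$. By Hoeffding's inequality, $\max_{k\le n}|\hat J(Q_k)-J(Q_k)|\le n^{-1/4}$ with probability tending to one. Return the minimizer $\hat Q_n$ of $\hat J$ among $Q_1,\dots,Q_n$, together with
$$\hat b_n=\frac{8}{1-\gamma C}\big(\hat J(\hat Q_n)+n^{-1/4}\big)_+.$$
The first part of (9) gives (C2), and the second gives (C1). ∎

### 5.4 Regression with a Known Design

Theorem 3 includes $\gamma=0$, so regression needs a different criterion. In this section there is one action, $\gamma=0$, the samples are independent, and the responses lie in $[-2,2]$. The design $\nu$ is fixed and known. The regression function $f^*$ belongs to an analytic set $\mathcal F\subset L^2(\nu)$ of functions bounded by one, which need not be continuous.

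Call $\mathcal G\subset\mathcal F$ *rigid* if every sequence in $\mathcal G$ that converges weakly to a member of $\mathcal F$ also converges in norm.

**Theorem 4** *This family of regression problems is certifiable if and only if $\mathcal F$ is a countable union of rigid sets.*

*Proof* Suppose that a decomposition exists, and replace its members by countable norm-dense subsets $\mathcal G_k$. On functions bounded by one, weak convergence is metrized by $\rho(g,f)=\sum_l2^{-l}|\langle g-f,e_l\rangle_\nu|$. Define $\hat\rho(g)$ by substituting $\frac1n\sum_iR_ie_l(X_i)$ for $\langle f^*,e_l\rangle_\nu$ in $\rho(g,f^*)$. Take the first nonempty set
$$\mathcal V_k=\{g\in\mathcal G_k:\hat\rho(g)<n^{-1/4}\},$$
and return its first member and its squared $L^2(\nu)$-diameter. If all these sets are empty, return $(0,\infty)$.

Let $k^*$ be the first index for which $f^*$ lies in the weak closure of $\mathcal G_{k^*}$. With probability tending to one, $\hat\rho(f^*)<n^{-1/4}$. On this event every survivor satisfies $\rho(g,f^*)<2n^{-1/4}$, and for large $n$ the selected index is $k^*$. Rigidity places $f^*$ in the norm closure of $\mathcal V_{k^*}$, which gives (C2). It also forces the diameter to vanish, which gives (C1).

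Conversely, suppose that there is no decomposition, and consider a procedure satisfying (C1). Use responses $\pm2$. Apply Lemma 4 to the family of rigid sets to obtain $\phi:Z\to\mathcal F$. For any nonempty open $U\subset Z$, there are $g_i\in\phi(U)$ converging weakly to some $f\in\mathcal F$, with $\|g_i-f\|_\nu\ge d>0$. Expanding the square gives $\liminf_i\|h-g_i\|_\nu^2\ge d^2$ for every $h\in L^2(\nu)$.

Given $j$, choose $n\ge j$ with $\mathbb P_f(\hat b_n<d^2/2)>1-2^{-j}$. By Lemma 5, applied to the densities $1+Rg_i(x)/4$, the bound is wrong under some $g_i$ with probability greater than $1-2^{-j}$. This remains true on a norm neighborhood of $g_i$, since the data law and the loss are continuous in the regression function. It therefore holds on the image of a nonempty open subset of $U$. Nesting these subsets as in Section 5.2.3 gives one regression function for which the probability in (C2) has limit inferior zero. ∎

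*Remark 3* Certifiable regression classes are not closed under unions. Let $\nu$ be uniform on $[0,1]$. The dyadic step functions bounded by one form a countable union of compact sets, so they are certifiable. The $\pm1$-valued functions all have the same norm, so they are certifiable too.

Their union is not. Otherwise, by Baire's theorem, some rigid set would be dense in a ball of the $\pm1$-valued functions. Take a step function in that ball and replace it on a short dyadic interval by Rademacher functions of increasing frequency. This sequence converges weakly, but not in norm, to a step function. Approximating it from the rigid set gives a contradiction.

## 6 Conclusion

We determined which bounded Borel classes of continuous functions allow the Bellman error to be certified from offline data. When the concentrability coefficient may exceed $1/\gamma$, they are exactly the countable unions of small classes. In that regime, whenever any procedure can certify its error, a model selection procedure can. Below the threshold, other prior knowledge can take the place of smallness, such as knowing the magnitude of the value function.

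### Future Work

A) Is the decomposition necessary at the boundary $\gamma C=1$?

B) What is the exact criterion when $\gamma C<1$ and the design is unknown? Theorem 4 covers only regression with a known design.

C) Theorem 2 uses independent transitions. Does it hold for a single trajectory with several actions?

## Appendices

The appendices contain the three auxiliary lemmas used in the lower bounds.

### A Independent Signs in a Class That Is Not Small

**Lemma 3** *Let $\mathcal G$ be a class of continuous functions $\mathcal X\to[-1,1]$ that is not small. Let $S\subset\mathcal X$ be finite and $0<\kappa<1$. There are $g_0,g_1,\ldots\in\mathcal G$, numbers $u\in\mathbb R$ and $d>0$, a nonatomic probability measure $\lambda$ on a Borel set $H\subset\mathcal X\setminus S$, and independent fair signs $s_i$ on $(H,\lambda)$ such that (5) holds.*

*Proof* Take a sequence in $\mathcal G$ with no pointwise convergent subsequence. After passing to a subsequence, there is $\omega>0$ such that every further subsequence has $\limsup_i g_i(x)-\liminf_i g_i(x)>\omega$ at some $x$. Otherwise, successive extraction for $\omega=1,1/2,\dots$ and diagonalization would give a convergent subsequence.

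Put $\zeta=\kappa\omega/4$. Pass to a subsequence whose values at each point of $S$ differ by at most $\zeta$. Cover $[-1,1]$ by finitely many closed intervals of radius $\zeta$. For each pair $I_-,I_+$ whose centers are at least $\omega/2$ apart, apply Proposition 2 in turn to $(g_i^{-1}(I_-),g_i^{-1}(I_+))$.

A sequence of values with oscillation greater than $\omega$ visits both intervals of some such pair infinitely often. The first alternative therefore cannot hold for all pairs, and the second holds for some pair and subsequence. Write the two centers as $u\pm d$. Then $\zeta\le\kappa d$.

For each $m$, choose a point in each of the $2^{m+1}$ disjoint closed sets $\bigcap_{i=0}^mg_i^{-1}(I_{\sigma_i})$, where $\sigma\in\{\pm\}^{m+1}$. Let $\lambda$ be a weak limit point of the uniform distributions on these points, which exists because $\mathcal X$ is compact. By the portmanteau theorem, each of these sets has $\lambda$-mass at least $2^{-m-1}$, and hence exactly that mass. Thus $\lambda$ is nonatomic and is concentrated on
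$$H=\{x\notin S:g_i(x)\in I_-\cup I_+\text{ for all }i\}.$$
Setting $s_i=\pm1$ where $g_i\in I_\pm$ gives independent fair signs that satisfy (5). ∎

### B Localization

The next argument is standard in descriptive set theory (cf. Kechris 1977).

**Lemma 4** *Let $\mathcal F$ be analytic and not covered by countably many members of a family $\mathcal S$. There are a nonempty complete metric space $Z$ and a continuous $\phi:Z\to\mathcal F$ such that $\phi(U)\notin\mathcal S$ for every nonempty open $U\subset Z$.*

*Proof* Write $\mathcal F=\phi(Y)$, with $Y$ complete and separable and $\phi$ continuous. Let $O$ be the union of all open sets whose images are covered by countably many members of $\mathcal S$. Countably many of these open sets already cover $O$, so $\phi(O)$ has such a cover too. Hence $Z=Y\setminus O$ is closed and nonempty. If $U\subset Y$ is open and $\phi(U\cap Z)\in\mathcal S$, then $\phi(U)$ has a countable cover. Thus $U\subset O$ and $U\cap Z=\emptyset$. ∎

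### C Weak Limits of Densities

**Lemma 5** *Let $L_i\le K$ be probability densities with respect to a probability measure $\mathsf m$, converging weakly in $L^2(\mathsf m)$ to $L$. Let $\mathbb P_i$ and $\mathbb P$ be the corresponding laws of $n$ independent observations and an independent seed. Let $b$ and $Y_i$ be measurable functions of these, with $\liminf_iY_i>b_0$ pointwise. Then*
$$\liminf_i\mathbb P_i(b<Y_i)\ge\mathbb P(b<b_0).$$

*Proof* The product densities are bounded by $K^n$ and converge when integrated against product test functions. They therefore converge weakly, and $\mathbb P_i(b<b_0)\to\mathbb P(b<b_0)$. Moreover, $\mathbb P_i(Y_i\le b_0)$ is at most $K^n$ times the probability of the same event under the reference law. This tends to zero by dominated convergence. ∎
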